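\documentclass[3p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dw}{\,\mathrm{d}W}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\BG}{\mathbb{G}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Sunspot equilibria in competitive optimal portfolio selection with CRRA utilities}
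\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the competitive portfolio game of $n$ CRRA investors has only one Nash equilibrium. The investors trade a bond and a common stock in a complete Brownian market with bounded, possibly path-dependent coefficients. They may also observe public signals (sunspots) that have no bearing on prices. Equilibria are open-loop and have finite payoffs. The answer is governed by explicit effective risk tolerances of the interacting investors, namely those who are competitive and not logarithmic.
If one of these numbers is negative, then in every such market an independent Brownian signal supports a continuum of equilibria. These can raise the certainty equivalents of all interacting investors by an arbitrarily large factor.
If none is negative, the known equilibrium is the only one under any signal, provided that the interest rate and the Sharpe ratio are uniformly continuous functionals of the Brownian path. In particular, we obtain a necessary and sufficient condition for uniqueness in the Black--Scholes market.
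The continuity assumption cannot simply be dropped. Suppose that the effective risk tolerances are positive and that two interacting investors have different Merton-type exponents in the known equilibrium. Then one binary interest rate decision, a long horizon and a suitable signal produce a continuum of equilibria, however weak the competition is.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In Merton's problem \cite{Merton}, an investor ignores any signal that is unrelated to prices, because trading on it only adds risk. Investors who care about relative wealth may have a reason to follow such a signal if their competitors do. Games of relative performance were studied by Espinosa and Touzi \cite{ET} and by Frei and dos Reis \cite{FR} for benchmarks given by arithmetic means. Lacker and Zariphopoulou \cite{LZ} also treated constant relative risk aversion (CRRA) utilities with the geometric mean as benchmark. With a single log-normal stock, they found an equilibrium in which the $j$th agent acts as a Merton investor with a modified risk tolerance $C_j$, which can be negative. Wang, Xu and Zhang \cite{WXZ} extended this equilibrium to markets with stochastic interest, appreciation and volatility rates, by decoupling a system of quadratic backward stochastic differential equations (BSDEs). We call it the \emph{fundamental equilibrium}.

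Whether there are other equilibria is only partly understood. In \cite{LZ}, uniqueness is proved among constant strategies, and the existence of non-constant equilibria is raised as an open problem in the discussion of exponential utilities. In \cite{WXZ}, uniqueness for CRRA utilities is left open even for constant coefficients. Fu and Zhou \cite{FZ} proved uniqueness among bounded strategies when the coefficients are deterministic. Tanana \cite{Tanana} proved uniqueness without any bound on the strategies in complete markets with zero interest rate. Her completeness assumption requires every observable event to be replicable, so it excludes untraded signals. Such signals are present in \cite{LZ}: the filtration there is generated by $n+1$ Brownian motions, and in the single stock case only one of them moves the price.

In this paper, we work in the market of \cite{WXZ} and let the agents observe public signals that leave the market unchanged. Following Cass and Shell \cite{CS}, we call these signals sunspots; they act as public correlation devices in the sense of Aumann \cite{Aumann}. We consider open-loop equilibria with finite payoffs. An agent is \emph{interacting} if she has a positive competition weight and her utility is not logarithmic. Each interacting agent has an explicit \emph{effective risk tolerance} $\kappa_j$, which equals $C_j$ when all agents interact. We prove the following.
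\begin{enumerate}[(1)]
\item If some $\kappa_j$ is negative, then in every market an independent Brownian motion supports a continuum of equilibria with BMO strategies. They can multiply the certainty equivalents of all interacting agents by an arbitrarily large factor, and they harm no agent (Theorem \ref{thm:negative}).
\item If no $\kappa_j$ is negative and the market is regular, then the fundamental equilibrium is the only one, whatever sunspots are observed (Theorem \ref{thm:unique}). A market is regular, for instance, if its interest rate and Sharpe ratio are uniformly continuous functionals of the Brownian path.
\item If all $\kappa_j$ of the interacting agents are positive, then uniqueness holds in all markets and for all sunspots if and only if these agents have the same $C_j$. Otherwise it fails, for a long horizon, in a market whose interest rate is fixed by one binary decision (Theorems \ref{thm:unique} and \ref{thm:digital}).
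\end{enumerate}
By (1) and (2), the single stock CRRA game of \cite{LZ} has a non-constant equilibrium if and only if some $\kappa_j$ is negative. The new strategies are unbounded, in agreement with \cite{FZ}. The hypothesis of (3) holds whenever all relative risk aversions are at least one. Thus a stochastic interest rate can create multiplicity among ordinary investors whose competition is arbitrarily weak.

Our method is to describe the deviation from the fundamental equilibrium by a process that is a martingale in one system of exponential coordinates when the stock moves, and in another when a sunspot is observed. This resembles the bi-martingales of Aumann and Hart \cite{AH}. New equilibria correspond to such processes that start away from the origin and end there, a phenomenon related to Kendall's propeller \cite{Kendall}. We construct them by self-generation, an idea of Abreu, Pearce and Stacchetti \cite{APS}. For quadratic BSDE systems, Xing and \v{Z}itkovi\'c \cite{XZ} give Markovian existence and uniqueness results. The closest non-uniqueness result that we know is due to S. Wang \cite{SWang}, who also works with binary trees. He treats a two-player effort game and designs terminal payoffs for which it has several equilibria. Here the payoffs are fixed and do not involve the signal, and in (1) the market is arbitrary.

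Section \ref{sec:PF} formulates the game and characterizes its equilibria. Section \ref{sec:unique} proves uniqueness. Section \ref{sec:negative} develops the construction of sunspot equilibria and proves (1). Section \ref{sec:positive} treats the binary interest rate, and Section \ref{sec:conclusion} concludes. Two auxiliary lemmas are proved in the appendix.

\subsection*{Notation}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ under $\BP$, and let $\BF=\{\CF_t\}$ be its augmented filtration. We write $\CE$ for the stochastic exponential and $[\cdot,\cdot]$ for the quadratic covariation. A process $f$ is called BMO if $\BE[\int_\tau^T f^2\dt\,|\,\CG_\tau]$ is bounded uniformly over the stopping times $\tau$ of the filtration $\{\CG_t\}$ in use. We refer to \cite{Kazamaki} for the fact that this property is preserved by a change of measure with BMO Girsanov kernel.

For $x\in\BR^n$ we put $\bar x=\frac1n\sum_j x_j$. Products, exponentials, logarithms, inequalities and the parts $x^\pm$ of vectors are taken coordinatewise. For $I\subset\{1,\dots,n\}$, $\BR^I$ is the subspace of vectors that vanish outside $I$, and $\one_I$ is the indicator vector of $I$. We write $\one$ for the vector of ones. The letter $c$ denotes a positive constant that may change from line to line.

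\section{Problem Formulation}\label{sec:PF}

\subsection{The market and the agents' preferences}

The prices of the bond and the stock satisfy
$$\dd S_0=rS_0\dt,\qquad \dd S_1=S_1(\mu\dt+\sigma\dw).$$
A \emph{market} is a choice of bounded $\BF$-predictable processes $r,\mu,\sigma$, with $\sigma$ bounded below by a positive constant. The Sharpe ratio and the state price density are
$$\rho=\frac{\mu-r}{\sigma},\qquad H(t)=\exp\Big\{-\int_0^t\Big(r+\frac{\rho^2}{2}\Big)\ds-\int_0^t\rho\dw\Big\}.$$
There are $n\geq2$ agents. Agent $j$ has a deterministic initial wealth $X^{(j)}(0)>0$ and invests the proportion $\pi^{(j)}$ of her wealth in the stock, so that
\begin{equation}\label{eq:wealth}
H(t)X^{(j)}(t)=X^{(j)}(0)\,\CE\Big(\int_0^t(\sigma\pi^{(j)}-\rho)\dw\Big).
\end{equation}
She has a risk tolerance $\delta_j>0$ and a competition weight $\theta_j\in[0,1]$. Her payoff is
$$J^{(j)}=\BE\big[U_j(R^{(j)})\big],\qquad R^{(j)}=X^{(j)}(T)\Big[\prod_{l=1}^nX^{(l)}(T)\Big]^{-\theta_j/n}.$$
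Here $p_j=1-1/\delta_j$, and $U_j(x)=x^{p_j}/p_j$ if $\delta_j\neq1$, while $U_j(x)=\log x$ if $\delta_j=1$. An expectation is $-\infty$ if the negative part is not integrable. We call $U_j^{-1}(J^{(j)})$ her certainty equivalent.

Put $a_j=\theta_j(1-\delta_j)<1$ and $\lambda=1/(1-\bar a)>0$. Define mutually inverse matrices $A$ and $B$ by
\begin{equation}\label{eq:AB}
(Ax)_j=\frac{x_j-a_j\bar x}{\delta_j},\qquad (By)_j=\delta_jy_j+a_j\lambda\,\overline{\delta y}.
\end{equation}
We shall often use the identities
\begin{equation}\label{eq:identities}
\overline{By}=\lambda\,\overline{\delta y},\qquad p_j(x_j-\theta_j\bar x)=x_j-(Ax)_j.
\end{equation}
The set of \emph{interacting} agents is $I=\{j:a_j\neq0\}$. Both $A$ and $B$ map $\BR^I$ to itself. We call agent $j$ a \emph{follower} if $a_j>0$ and a \emph{contrarian} if $a_j<0$. Finally, set $C=B\one$ and $\kappa=B\one_I$, that is,
\begin{equation}\label{eq:kappa}
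C_j=\delta_j+\frac{a_j\lambda}{n}\sum_{l=1}^n\delta_l,\qquad
\kappa_j=\delta_j+\frac{a_j\lambda}{n}\sum_{l\in I}\delta_l\quad(j\in I),\qquad \kappa_j=0\quad(j\notin I).
\end{equation}
Followers have $\kappa_j>0$, but a contrarian may have $\kappa_j<0$. For example, $n=2$, $\delta_1=\delta_2=6$ and $(\theta_1,\theta_2)=(1,\frac12)$ give $\kappa=C=(-\frac6{19},\frac{54}{19})$.

\subsection{Sunspots and Nash equilibria}

\begin{definition}
A sunspot extension is a filtration $\BG=\{\CG_t\}$, on a possibly larger probability space, that satisfies the usual conditions, contains $\BF$, and in which $W$ is a Brownian motion. A strategy is a $\BG$-predictable process $\pi$ with $\int_0^T\pi^2\dt<\infty$ a.s. A profile of strategies is a Nash equilibrium in $\BG$ if all payoffs are finite and no agent can increase her payoff by changing her own strategy.
\end{definition}

Every $\BF$-martingale is a $\BG$-martingale. The market coefficients remain $\BF$-adapted, so a sunspot gives no information about future returns. Unlike \cite{WXZ}, we impose no joint admissibility condition on a profile.

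For a profile with finite payoffs, let $\BQ_j$ be the probability measure whose density is proportional to $(R^{(j)})^{p_j}$.

\begin{lemma}\label{lem:foc}
A profile with finite payoffs is a Nash equilibrium if and only if, for every $j$ and every wealth process $X'$ with $X'(0)=X^{(j)}(0)$,
\begin{equation}\label{eq:foc}
\BE^{\BQ_j}\big[X'(T)/X^{(j)}(T)\big]\leq1.
\end{equation}
In this case, the density process of $\BQ_j$ is a $\CG_0$-measurable multiple of $HX^{(j)}\Lambda_j$, where $\Lambda_j$ is a positive local martingale with $\Lambda_j(0)=1$ and $[\Lambda_j,W]=0$.
\end{lemma}

\begin{proof}
If agent $j$ multiplies her terminal wealth by $y>0$, her utility becomes $U_j(R^{(j)}y^{1-\theta_j/n})$. This is increasing and concave in $y$, with derivative $(1-\theta_j/n)(R^{(j)})^{p_j}$ at $y=1$. Hence \eqref{eq:foc} is sufficient. Conversely, consider the wealth processes $(1-\varepsilon)X^{(j)}+\varepsilon X'$ for $\varepsilon\leq\frac12$. The difference quotients of the utility have an integrable lower bound and increase as $\varepsilon\downarrow0$. Monotone convergence gives \eqref{eq:foc}.

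Write the stochastic logarithm of the density process as $\int\zeta\dw+L_j$, where $L_j$ is a local martingale with $[L_j,W]=0$. Up to its initial value, the density process is then $\CE(\int\zeta\dw)\Lambda_j$ with $\Lambda_j=\CE(L_j)$. Moreover, $W^j=W-\int\zeta\dt$ is a $\BQ_j$-Brownian motion. Put $e=\zeta+\rho-\sigma\pi^{(j)}$, and let $X'$ be generated by $\sigma\pi'=\sigma\pi^{(j)}+\operatorname{sgn}e$. Then
$$\frac{X'(T)}{X^{(j)}(T)}=\CE\Big(\int_0^T\operatorname{sgn}e\dw^j\Big)\exp\Big\{\int_0^T|e|\dt\Big\}.$$
The first factor has $\BQ_j$-mean one, so \eqref{eq:foc} forces $e=0$. The last assertion now follows from \eqref{eq:wealth}.
\end{proof}

\begin{remark}\label{rem:classes}
The last assertion of Lemma \ref{lem:foc} uses only deviations that change $\sigma\pi^{(j)}$ by at most one, and all equilibria constructed below are BMO. Our theorems therefore remain true if strategies are required to be square integrable, or to be BMO.
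\end{remark}

\subsection{The fundamental equilibrium and regular markets}

For $\gamma\in\BR$, define
$$D^{[\gamma]}(t)=\frac{\BE[H(T)^{1-\gamma}\,|\,\CF_t]}{\BE[H(T)^{1-\gamma}]}=\CE\Big(\int_0^tb^{[\gamma]}\dw\Big),\qquad
Y^{[\gamma]}(t)=\log\BE\Big[\Big(\frac{H(T)}{H(t)}\Big)^{1-\gamma}\,\Big|\,\CF_t\Big].$$
The process $Y=Y^{[\gamma]}$ is bounded. Together with $Z=b^{[\gamma]}-(\gamma-1)\rho$, it solves the quadratic BSDE
$$\dd Y=-\Big[\frac{Z^2}{2}+(\gamma-1)\rho Z+\frac{\gamma(\gamma-1)}{2}\rho^2+(\gamma-1)r\Big]\dt+Z\dw,\qquad Y(T)=0.$$
In particular, $b^{[\gamma]}$ is BMO. Put $D_j^*=D^{[C_j]}$, $b_j=b^{[C_j]}$ and $\dd\BQ_j^*=D_j^*(T)\,\dd\BP$. The \emph{fundamental equilibrium} of \cite{WXZ} is
\begin{equation}\label{eq:fundamental}
\pi^{(j,*)}=\frac{\rho+b_j}{\sigma},\qquad\text{for which}\qquad HX^{(j,*)}=X^{(j)}(0)D_j^*.
\end{equation}
Thus $X^{(j,*)}(T)$ is proportional to $H(T)^{-C_j}$. By \eqref{eq:identities} and $AC=\one$, the variable $(R^{(j,*)})^{p_j}$ is proportional to $D_j^*(T)$. Since $HX'$ is a supermartingale for every wealth process $X'$, Lemma \ref{lem:foc} shows that \eqref{eq:fundamental} is a Nash equilibrium in every sunspot extension.

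For any other profile, \eqref{eq:identities} gives
\begin{equation}\label{eq:ratio}
\big(R^{(j)}/R^{(j,*)}\big)^{p_j}=\exp\big\{u_j(T)-(Au(T))_j\big\},\qquad\text{where } u_j=\log\big(X^{(j)}/X^{(j,*)}\big).
\end{equation}

\begin{definition}\label{def:regular}
A market is regular if, for all $\gamma\in\BR$ and $\nu>0$,
$$\lim_{h\downarrow0}\ \sup_{0\leq t-s\leq h}\Big\|\BE\Big[\exp\Big\{\nu\Big|\log\frac{D^{[\gamma]}(t)}{D^{[\gamma]}(s)}\Big|\Big\}\,\Big|\,\CF_s\Big]\Big\|_{L^\infty}=1.$$
\end{definition}

A market is regular if each $b^{[\gamma]}$ is bounded, in particular if $r$ and $\rho$ are deterministic. By Lemma \ref{lem:regular}, it is also regular if $r$ and $\rho$ are uniformly continuous functionals of the path of $W$.

\section{The uniqueness case}\label{sec:unique}

In this section, we fix a Nash equilibrium in a sunspot extension $\BG$. We first introduce a process $\xi$ that measures its distance from the fundamental equilibrium. We then bound $\xi$ in Lemma \ref{lem:bound}, and show in Theorem \ref{thm:unique} that it vanishes.

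Let $u$ be as in \eqref{eq:ratio}, and put $v_j=\log\Lambda_j$ and $z_j=\sigma(\pi^{(j)}-\pi^{(j,*)})$. Then
\begin{equation}\label{eq:du}
\dd u_j=z_j\dw-\Big(b_jz_j+\frac{z_j^2}{2}\Big)\dt,\qquad [v_j,W]=0.
\end{equation}
Comparing \eqref{eq:ratio} with the density in Lemma \ref{lem:foc}, we see that $Au(T)+v(T)$ is $\CG_0$-measurable. Hence
$$\xi(t)=u(t)+Bv(t)-u(T)-Bv(T)$$
is adapted, and $\xi(T)=0$. Since $[\xi_j,W]=\int z_j\dt$, the identity $\xi_j\equiv0$ implies $\pi^{(j)}=\pi^{(j,*)}$.

For given $s\leq t$, write $\Delta f=f(t)-f(s)$. For a probability measure $\BQ$, let $\CP_s(\BQ)$ be the set of nonnegative linear combinations of random variables $g$ with $\BE^\BQ[e^{-g}\,|\,\CG_s]\leq1$. Because $g\geq1-e^{-g}$, every member of $\CP_s(\BQ)$ has a nonnegative conditional $\BQ$-expectation given $\CG_s$. In particular, \emph{a $\CG_s$-measurable member of $\CP_s(\BQ)$ is nonnegative}.

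For every wealth process $X$ and every $l$, the processes $HX$, $\Lambda_l$ and $HX\Lambda_l$ are positive local martingales. Bayes' rule therefore gives, for all $j$ and $l$,
\begin{align}
\Delta u_j,\quad \Delta v_j,\quad \Delta(v_j-v_l),\quad \Delta\log(X^{(j)}/X^{(l)})&\ \in\CP_s(\BQ_j),\label{eq:P1}\\
-\Delta u_j,\quad -\Delta v_l&\ \in\CP_s(\BQ_j^*),\label{eq:P2}\\
-\Delta(u_l+\log D_l^*),\quad -\Delta v_l&\ \in\CP_s(\BP).\label{eq:P3}
\end{align}
If $j\notin I$ and $t=T$, then $-\xi_j(s)=\Delta u_j+\delta_j\Delta v_j$. This is nonnegative by \eqref{eq:P1} and nonpositive by \eqref{eq:P2}. Hence $\xi_j\equiv0$, and so $u_j\equiv v_j\equiv0$. From now on, $u$, $v$ and $\xi$ take values in $\BR^I$.

\begin{lemma}[An a priori bound]\label{lem:bound}
Assume $\kappa\geq0$. Let $s\leq t$ and $\xi(t)=0$.
\begin{enumerate}[(i)]
\item If the numbers $C_j$, $j\in I$, are all equal, then $\xi(s)=0$.
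\item If the market is regular, then $|\xi(s)|\leq\varepsilon(t-s)$, where the function $\varepsilon$ depends only on the market and the preferences, and $\varepsilon(h)\to0$ as $h\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $-\xi(s)=\Delta u+B\Delta v$. For a contrarian $j$, this reads
$$-\xi_j(s)=\Delta u_j+\kappa_j\Delta v_j+\frac{|a_j|\lambda}{n}\sum_{l\in I}\delta_l\,\Delta(v_j-v_l).$$
By \eqref{eq:P1} and $\kappa_j\geq0$, we get
\begin{equation}\label{eq:b1}
\xi_j(s)\leq0.
\end{equation}

For a follower $j$, we use $-A\xi(s)=A\Delta u+\Delta v$ instead. It gives
$$a_j\bar\xi(s)-\xi_j(s)=\Big(1-\frac{a_j|I|}{n}\Big)\Delta u_j+\delta_j\Delta v_j+\frac{a_j}{n}\sum_{l\in I}\Delta\log\frac{X^{(j)}}{X^{(l)}}-f_j,
\qquad f_j=\frac{a_j}{n}\sum_{l\in I}\Delta\log\frac{D_j^*}{D_l^*}.$$
Put $k_j=\min\{1-a_j,\delta_j\}>0$ and $\Gamma_j=\BE^{\BQ_j^*}[e^{f_j/k_j}\,|\,\CG_s]$. The density process of $\BQ_j$ with respect to $\BQ_j^*$ is a $\CG_0$-measurable multiple of $e^{u_j+v_j}$. Consequently,
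$$g=\Delta(u_j+v_j)-f_j/k_j+\log\Gamma_j$$
satisfies $\BE^{\BQ_j}[e^{-g}\,|\,\CG_s]=1$. The variable $a_j\bar\xi(s)-\xi_j(s)+k_j\log\Gamma_j$ is the sum of $k_jg$ and a nonnegative combination of the variables in \eqref{eq:P1}. Therefore
\begin{equation}\label{eq:b2}
\xi_j(s)\leq a_j\bar\xi(s)+k_j\log\Gamma_j.
\end{equation}

Finally, $\bar\xi(s)=-\Delta\bar u-\lambda\Delta\overline{\delta v}$ by \eqref{eq:identities}. So \eqref{eq:P3} yields
\begin{equation}\label{eq:b3}
\bar\xi(s)\geq\frac1n\sum_{l\in I}\BE[\Delta\log D_l^*\,|\,\CG_s].
\end{equation}

In case (i), the measures $\BQ_j^*$, $j\in I$, coincide. Then $\Gamma_j=1$, and using \eqref{eq:P2} in place of \eqref{eq:P3} gives $\bar\xi(s)\geq0$. In case (ii), Definition \ref{def:regular} and H\"older's inequality show that the error terms in \eqref{eq:b2} and \eqref{eq:b3} are uniformly small when $t-s$ is small. In both cases,
$$\xi_j(s)\leq a_j^+\bar\xi(s)+e\quad(1\leq j\leq n),\qquad \bar\xi(s)\geq-e,$$
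where $e=0$ in case (i), and $e$ is a deterministic number tending to zero with $t-s$ in case (ii). Averaging over $j$ gives $\bar\xi(s)\leq e/(1-\overline{a^+})$. Thus each coordinate of $\xi(s)$ is at most $ce$, while their sum is at least $-ne$. Hence $|\xi(s)|\leq ce$.
\end{proof}

\begin{theorem}[Uniqueness of the Nash equilibrium]\label{thm:unique}
The fundamental equilibrium is the only Nash equilibrium in $\BG$ in each of the following cases:
\begin{enumerate}[(i)]
\item $\BG=\BF$;
\item $\kappa\geq0$, and the numbers $C_j$, $j\in I$, are all equal;
\item $\kappa\geq0$, and the market is regular.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (i), the martingale representation theorem gives $\Lambda_j\equiv1$. Thus $u(T)$ is constant, and $HX^{(j)}$ is a martingale by Lemma \ref{lem:foc}. It follows that $u(T)=0$, and then that $u\equiv0$. Case (ii) is Lemma \ref{lem:bound}(i) with $t=T$.

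In case (iii), it suffices to find $h>0$, independent of $t$, such that $\xi(t)=0$ implies $\xi=0$ on $[(t-h)^+,t]$. Let $m$ be the essential supremum of $\sup|\xi|$ over this interval. By Lemma \ref{lem:bound}(ii) and right-continuity, $m$ is as small as we wish if $h$ is small. We now argue as for quadratic BSDEs with small data \cite{Tevzadze}.

The jumps of $v$ are the images under $A$ of the jumps of $\xi$. So we may assume that the jumps of each $v_j$ on $((t-h)^+,t]$ are at most one in absolute value. Since $\Lambda_j=\CE(L_j)$, we have $v_j=L_j-\Psi_j$. Here $\Psi_j$ is half the continuous part of $[v_j,v_j]$ plus the sum of $e^y-1-y$ over the jumps $y$ of $v_j$. Therefore $0\leq\dd\Psi_j\leq\dd[v_j,v_j]$ on this interval. By \eqref{eq:du} and the invertibility of $B$,
$$\sum_j\dd[\xi_j,\xi_j]\geq|z|^2\ds+\|A\|^{-2}\sum_j\dd[v_j,v_j].$$
By It\^o's formula, $\dd|\xi|^2$ is a local martingale increment plus
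$$-\sum_j\xi_j(2b_jz_j+z_j^2)\ds-2\xi_-\cdot B\,\dd\Psi+\sum_j\dd[\xi_j,\xi_j].$$
If $m$ is small, this expression is at least $-2m^2|b|^2\ds$, where $b=(b_1,\dots,b_n)$. As $\xi$ is bounded and $\xi(t)=0$, localization gives
$$|\xi(s)|^2\leq2m^2\,\BE\Big[\int_s^t|b|^2\,\dd s'\,\Big|\,\CG_s\Big]=-4m^2\sum_j\BE[\Delta\log D_j^*\,|\,\CF_s].$$
By regularity, the right-hand side is at most $m^2/2$ for small $h$. Hence $m=0$.
\end{proof}

\begin{remark}
For $r=0$, case (i) is contained in \cite{Tanana}; we include it for comparison. In cases (ii) and (iii), the extension $\BG$ is arbitrary. It may have jumps and a nontrivial initial $\sigma$-field, and no integrability is assumed beyond finite payoffs.
\end{remark}

\section{The case of a negative effective risk tolerance}\label{sec:negative}

We first give a general construction, in which sunspots alternate with bets on the stock. We then solve a finite-dimensional problem that provides its input when some $\kappa_j$ is negative. From now on, superscripts index sequences of vectors.

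\subsection{A construction of sunspot equilibria}

Let $0=\tau_0\leq\tau_1\leq\cdots\leq T$ be $\BF$-stopping times. Let $\omega_0,\omega_1,\dots$ be independent random elements, independent of $W$. The signal $\omega_k$ is announced at time $\tau_k$. That is, $\BG$ is the usual augmentation of the filtration $\{\CG_t^0\}$, where $\CG_t^0$ is generated by $\CF_t$ and those $\omega_k$ for which $\tau_k\leq t$. Put
$$\CH_k=\CF_{\tau_k}\vee\sigma(\omega_0,\dots,\omega_{k-1}),\qquad \CH_k'=\CH_k\vee\sigma(\omega_k),\qquad \widehat\CF_t=\CF_t\vee\sigma(\omega_0,\omega_1,\dots).$$
Since $W$ is a Brownian motion in $\{\widehat\CF_t\}$, the filtration $\BG$ is a sunspot extension.

\begin{definition}\label{def:scheme}
A scheme consists of uniformly bounded $\BR^I$-valued random vectors $\xi^k,\eta^k$, $k\geq0$, and an $\{\CH_k\}$-stopping time $N$. The vector $\xi^k$ is $\CH_k$-measurable, $\eta^k$ is $\CH_k'$-measurable, and both vanish on $\{N\leq k\}$. Moreover, for all $j$ and $k$,
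\begin{equation}\label{eq:scheme}
e^{(A\xi^k)_j}=\BE\big[e^{(A\eta^k)_j}\,\big|\,\CH_k\big],\qquad e^{\eta^k_j}=\BE^{\BQ_j^*}\big[e^{\xi_j^{k+1}}\,\big|\,\CH_k'\big].
\end{equation}
Finally, there are $\ell\in\mathbb N$ and $\varepsilon>0$ such that, for all $k$,
\begin{equation}\label{eq:stop}
\BQ(N\leq k+\ell\,|\,\widehat\CF_{\tau_k})\geq\varepsilon\qquad\text{for }\BQ=\BP,\BQ_1^*,\dots,\BQ_n^*.
\end{equation}
\end{definition}

\begin{theorem}[From schemes to equilibria]\label{thm:scheme}
Given a scheme, put $u=\sum_{k\geq0}(\xi^{k+1}-\eta^k)$ and $M_j(t)=\BE^{\BQ_j^*}[e^{u_j}\,|\,\widehat\CF_t]$. Then $X^{(j)}=X^{(j,*)}M_j$, $1\leq j\leq n$, are the wealth processes of a Nash equilibrium in $\BG$ with BMO strategies. Its payoffs are
\begin{equation}\label{eq:payoff}
J^{(j)}=e^{(A\xi^0)_j}J^{(j,*)}\quad(\delta_j\neq1),\qquad J^{(j)}=J^{(j,*)}-\theta_j\BE[\bar u]\quad(\delta_j=1).
\end{equation}
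\end{theorem}

\begin{proof}
Put $v=\sum_{k\geq0}A(\eta^k-\xi^k)$, and let $u^k$ and $v^k$ be the sums of the first $k$ terms of $u$ and $v$. By \eqref{eq:stop}, $N$ has geometric tails. So both sums are finite, $|u|\leq cN$, and
\begin{equation}\label{eq:telescope}
Au+v=-A\xi^0.
\end{equation}

\emph{Step 1: three martingales.} The signals have the same law and are independent of $W$ under $\BP$ and under every $\BQ_j^*$. Hence the first identity in \eqref{eq:scheme} also holds under $\BQ_j^*$, and also with $\CH_k\vee\CF_T$ in place of $\CH_k$. The second also holds with $\widehat\CF_{\tau_k}$ in place of $\CH_k'$. It follows that
\begin{itemize}
\item $e^{u_j^k}$ is a $\BQ_j^*$-martingale in $\{\widehat\CF_{\tau_k}\}$;
\item $e^{v_j^k}$ is a $\BP$-martingale in $\{\CH_k\}$ and in $\{\CH_k\vee\CF_T\}$;
\item $e^{u_j^k+v_j^k}$ is a $\BQ_j^*$-martingale in $\{\CH_k\}$.
\end{itemize}
Let $Z_k$ be any of them, and let $\BQ$ be the corresponding measure. Then $Z$ is constant after $N$, and $Z_{k+1}\geq e^{-c}Z_k$. By \eqref{eq:stop},
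$$\BE^\BQ\big[Z_{k+\ell}1_{\{N>k+\ell\}}\big]\leq(1-\varepsilon e^{-c\ell})\,\BE^\BQ\big[Z_k1_{\{N>k\}}\big].$$
Thus $\BE^\BQ[Z_N]=1$, and all three martingales are uniformly integrable.

\emph{Step 2: the strategies.} We have $M_j(\tau_k)=e^{u_j^k}$. On $\{\tau_k\leq t<\tau_{k+1}\}$, the variable $M_j(t)$ equals $\BE^{\BQ_j^*}[e^{u_j^{k+1}}\,|\,\widehat\CF_t]$, which involves only $\CF_t$ and $\omega_0,\dots,\omega_k$. On $\{t\geq\sup_k\tau_k\}$, it equals $e^{u_j}$. Hence $M_j$ is $\BG$-adapted. By martingale representation in $\{\widehat\CF_t\}$, we can write $D_j^*M_j=\CE(\int\zeta_j\dw)$. The process $\zeta_j$ is determined by the covariation with $W$, so it can be chosen $\BG$-predictable. By \eqref{eq:wealth}, the strategy $\pi^{(j)}=(\rho+\zeta_j)/\sigma$ generates $X^{(j,*)}M_j$.

Let $\tau$ be a stopping time. On $\{\tau_k\leq\tau<\tau_{k+1}\}$, we have
$$\sup_{t\geq\tau}|\log M_j(t)-\log M_j(\tau)|\leq c(N-k)^+,$$
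and the left-hand side vanishes on $\{\tau\geq\sup_k\tau_k\}$. By \eqref{eq:stop}, its conditional $\BQ_j^*$-expectation given $\widehat\CF_\tau$ is bounded by a constant. Under $\BQ_j^*$, the drift of $\log M_j$ is $-\frac12(\zeta_j-b_j)^2$. So $\zeta_j-b_j$ is BMO under $\BQ_j^*$, and hence under $\BP$. Thus $\pi^{(j)}$ is BMO.

\emph{Step 3: optimality.} By \eqref{eq:ratio} and \eqref{eq:telescope},
$$(R^{(j)})^{p_j}=(R^{(j,*)})^{p_j}\,e^{u_j+v_j}\,e^{(A\xi^0)_j}.$$
Step 1 and the integrability of $u$ now give \eqref{eq:payoff} and
$$\frac{\dd\BQ_j}{\dd\BP}=\frac{H(T)X^{(j)}(T)}{X^{(j)}(0)}\,e^{v_j}.$$
Let $\dd\widetilde\BP=e^{v_j}\dd\BP$. By Step 1, $\BE[e^{v_j}\,|\,\CG_t^0\vee\CF_T]$ equals $e^{v_j^{k+1}}$ on $\{\tau_k\leq t<\tau_{k+1}\}$, and it equals $e^{v_j}$ on $\{t\geq\sup_k\tau_k\}$. It is therefore $\CG_t^0$-measurable. So under $\widetilde\BP$ the increments of $W$ after $t$ keep their law and remain independent of $\CG_t^0$. In other words, $W$ is a $\BG$-Brownian motion under $\widetilde\BP$. For every wealth process $X'$, the product $HX'$ is then a $\widetilde\BP$-supermartingale. This is \eqref{eq:foc}.
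\end{proof}

We shall obtain schemes from two operations on $\BR^I$. For $q\in[0,1]$, define
$$x\oplus_qy=\log\big(qe^x+(1-q)e^y\big),\qquad x\otimes_qy=B\,(Ax\oplus_qAy).$$
By \eqref{eq:scheme}, $\otimes_q$ corresponds to a sunspot that selects $x$ with probability $q$ and $y$ otherwise. The operation $\oplus_q$ corresponds to a bet on an event that has probability $q$ under all $\BQ_j^*$. To iterate these operations indefinitely, we use the following observation.

\begin{lemma}\label{lem:chain}
Let $K\subset\BR^I$ and $\mathcal Q\subset\BR^2$ be nonempty compact sets, and let $G:K\times\mathcal Q\to\BR^I$ be continuous. Suppose that for each $x\in K$ there is $q\in\mathcal Q$ with $G(x,q)\in K$. Then there are $x^i\in K$ and $q^i\in\mathcal Q$ such that $x^i=G(x^{i+1},q^i)$ for all $i\geq0$.
\end{lemma}

\begin{proof}
The sequences that satisfy the first $m$ equations form a closed subset of the compact space $(K\times\mathcal Q)^{\mathbb N}$. This set is nonempty, since we may choose $x^m$ arbitrarily and work backwards. The sets decrease with $m$, so they have a common point.
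\end{proof}

In our applications, $G(x,q)$ is a formula built from $x$ and $0$ by finitely many continuous binary operations. We view it as a finite binary tree, in which each node carries the value of its subformula. Replace every leaf $x^{i+1}$ in the tree of $G(x^{i+1},q^i)$ by the tree of $G(x^{i+2},q^{i+1})$, and continue. This gives an \emph{infinite tree} with root $x^0$. Its values are uniformly bounded, its leaves are all $0$, and the value of each other node is its operation applied to its two children.

\subsection{Equilibria with arbitrarily large gains}

\begin{lemma}[A self-generating set]\label{lem:growth}
Suppose that some $\kappa_j$ is negative. For $L>0$, let
$$K_L=\{x\in\BR^I:\ x\geq-\one,\ \bar x=L,\ (Ax)_j\leq0\text{ for every follower }j\}.$$
There is $\beta>0$ such that the following holds for all large $L$.
\begin{enumerate}[(i)]
\item For $x\in K_L$, the vector $\alpha=x\oplus_{e^{-L/2}}0$ satisfies $\operatorname{sgn}(p_j)(A\alpha)_j\geq\beta L$ for all $j\in I$.
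\item There is a finite formula $y(x)$, built from $x$ and $0$ by operations $\oplus$ and $\otimes$ with fixed weights, such that for each $x\in K_L$ some $q\in[0,\frac12]$ gives $y(x)\oplus_q0\in K_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Below, $O(1)$ denotes quantities that are bounded uniformly in $L$ and $x\in K_L$. For $0<q\leq\frac12$ and all $x,y\in\BR^I$,
\begin{equation}\label{eq:max}
\big|(x\oplus_qy)_j-\max\{x_j+\log q,\ y_j\}\big|\leq\log2.
\end{equation}
In particular, $\alpha=(x-\frac L2\one)^++O(1)$. Since $x\geq-\one$ and some coordinate of $x$ is at least $L$, we have
$$x-\alpha\geq-O(1),\qquad \bar x-\bar\alpha\geq\frac{L}{2n}-O(1),\qquad \bar\alpha\geq\frac L2-O(1).$$
For a contrarian $j$, it follows from \eqref{eq:AB} that
$$\delta_j(Ax-A\alpha)_j\geq\frac{|a_j|L}{2n}-O(1),\qquad \delta_j(A\alpha)_j\geq\frac{|a_j|L}{2}-O(1).$$
For a follower $j$, we have $x_j\leq a_jL$, and so
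$$\delta_j(A\alpha)_j\leq\Big[\Big(a_j-\frac12\Big)^+-\frac{a_j}2\Big]L+O(1)=-\frac L2\min\{a_j,1-a_j\}+O(1).$$
Contrarians have $p_j>0$ and followers have $p_j<0$. Thus there is $\beta>0$ such that, for large $L$, (i) holds and
\begin{equation}\label{eq:gap}
(Ax)^+-A\alpha\geq\beta L\one_I.
\end{equation}

Now define
$$y^0=x\otimes_{1/2}0,\qquad w^k=\big(y^k\otimes_{e^{-\beta L}}\alpha\big)\oplus_{1/2}y^k,\qquad y^{k+1}=w^k\otimes_{1/2}0.$$
We claim that, for each fixed $k$,
\begin{equation}\label{eq:claim}
Ay^k\geq(Ax)^+-O(1),\qquad \overline{y^k}\geq L+k\beta L\,\overline{\kappa^-}-O(1).
\end{equation}
By \eqref{eq:identities}, the mean of a vector is an increasing linear function of its image under $A$. Since $Ay^0=(Ax)^++O(1)$, the claim holds for $k=0$. Suppose that it holds for $k$. By \eqref{eq:max} and \eqref{eq:gap},
$$A\big(y^k\otimes_{e^{-\beta L}}\alpha\big)=Ay^k-\beta L\one_I+O(1).$$
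Applying $B$ gives $y^k\otimes_{e^{-\beta L}}\alpha=y^k-\beta L\kappa+O(1)$. Using \eqref{eq:max} twice more, we obtain
$$w^k=y^k+\beta L\kappa^-+O(1),\qquad Ay^{k+1}=(Aw^k)^++O(1).$$
This proves the second inequality in \eqref{eq:claim} for $k+1$. The first holds in the coordinates of the followers because $(Ax)_j^+=0$ there. It holds in the coordinates of the contrarians because their rows of $A$ are nonnegative. The claim follows.

Since $\overline{\kappa^-}>0$, we can fix $k$ with $k\beta\,\overline{\kappa^-}\geq2$. Put $y(x)=y^k$. The mean of $y(x)\oplus_q0$ is $0$ for $q=0$ and at least $3L-O(1)$ for $q=\frac12$. For large $L$, it therefore equals $L$ for some $q\in[0,\frac12]$. All coordinates of $y(x)\oplus_q0$ are at least $-\log2$.

It remains to check the constraint $(A\,\cdot)_j\leq0$ for a follower $j$. It holds at $x$ and at $0$, and it is clearly preserved by $\otimes$. For a vector $y$, it can be written as
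$$e^{y_j}\leq\prod_{l\neq j}\big(e^{y_l}\big)^{a_j/(n-a_j)}.$$
The exponents are positive and their sum is less than one, so the right-hand side is concave in $e^y$. Hence the constraint is also preserved by $\oplus$.
\end{proof}

\begin{theorem}[Sunspot equilibria in every market]\label{thm:negative}
Suppose that some $\kappa_j$ is negative. Take any market. Let $\BG$ be the augmented filtration generated by $W$ and an independent Brownian motion $W^0$ of any positive finite dimension. For every $\Gamma>1$, there is a continuum of Nash equilibria in $\BG$ with BMO strategies and distinct payoff vectors. In each of them, the certainty equivalent of every interacting agent is at least $\Gamma$ times its value in the fundamental equilibrium, and no other agent is worse off.
\end{theorem}

\begin{proof}
Take $L$ large. The set $K_L$ is compact. It contains $nL\one_{\{j\}}$ for any contrarian $j$, and contrarians exist by assumption. Apply Lemma \ref{lem:chain} to $G(x,q)=y(x)\oplus_q0$, $q\in[0,\frac12]$, and let $x^0$ be the root of the resulting infinite tree. For $q_*\in(0,1]$, extend this tree upwards to one with root
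$$\xi^0=\big(x^0\oplus_{e^{-L/2}}0\big)\otimes_{q_*}0.$$

Let $\tau_k=T(1-2^{-k})$, and let $t_k$ be the midpoint of $[\tau_k,\tau_{k+1}]$. Let $\omega_k$ be the path of $W^0-W^0(\tau_k)$ on $[\tau_k,\tau_{k+1}]$. Choose a uniform variable $\chi_k$ on $[0,1]$ that is a function of $W^0(t_k)-W^0(\tau_k)$. By Lemma \ref{lem:bet}, there is an $\CF_{\tau_{k+1}}$-measurable variable $V_k$ that is uniform and independent of $\CF_{t_k}$ under each of $\BP,\BQ_1^*,\dots,\BQ_n^*$.

We descend the tree in rounds. Round $k$ starts at a node with value $\xi^k$ and has two parts.
\begin{enumerate}[(a)]
\item If the current node is an operation $\otimes_q$, move to its first child if $\chi_k\leq q$, and to its second child otherwise. Let $\eta^k$ be the value of the node now occupied.
\item If the current node is an operation $\oplus_q$, move in the same way, using $V_k$. Let $\xi^{k+1}$ be the value of the node now occupied.
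\end{enumerate}
Let $N$ be the first round that starts at a leaf. The identities \eqref{eq:scheme} hold by construction. Within a bounded number of rounds, whatever the signals are, the descent meets either a leaf or the root of a formula $G$. At such a root, it moves to a leaf with probability at least $\frac12$. This gives \eqref{eq:stop}.

Theorem \ref{thm:scheme} provides an equilibrium in the filtration in which $\omega_k$ is announced at $\tau_k$. That filtration contains the Brownian filtration $\BG$. Since $V_k$ is independent of $\CF_{t_k}$ under $\BQ_j^*$, the process $M_j$ is constant on $[\tau_k,t_k]$. For $t\in[t_k,\tau_{k+1}]$, the variable $M_j(t)$ depends only on $\CF_t$ and $\chi_0,\dots,\chi_k$. Hence $M_j$ is $\BG$-adapted, and the strategies can be chosen $\BG$-predictable. They form an equilibrium in $\BG$, because fewer deviations are available there.

By \eqref{eq:payoff}, the certainty equivalent of agent $j\in I$ is multiplied by $\exp\{(A\xi^0)_j/p_j\}$. This factor is continuous and strictly increasing in $q_*$. By Lemma \ref{lem:growth}(i), it is at least $e^{\beta L/|p_j|}$ at $q_*=1$. So it exceeds $\Gamma$ if $L$ is large and $q_*$ is close to $1$. An agent with $\theta_j=0$ keeps her payoff. Finally, the $V_k$ are uniform under $\BP$, so $\BE[e^{u_l}]\leq1$ for all $l$. Thus $\BE[\bar u]\leq0$, and logarithmic agents do not lose.
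\end{proof}

\begin{remark}
Theorems \ref{thm:unique} and \ref{thm:negative} show that, in a regular market, sunspots never matter if and only if $\kappa\geq0$. By Remark \ref{rem:classes}, this criterion applies to the single stock CRRA model of \cite{LZ} with its own filtration. In that model, $V_k$ can be obtained from the difference of the increments of $W$ over the two halves of $[t_k,\tau_{k+1}]$, since the law of this difference does not depend on a constant drift.
\end{remark}

\begin{remark}
Let $r=\rho=0$, and let $W^0$ be one-dimensional. Interpolate the scheme above by $e^{A\xi(t)}=\BE[e^{A\eta^k}\,|\,\CG_t]$ on $[\tau_k,t_k]$ and by $e^{\xi(t)}=\BE[e^{\xi^{k+1}}\,|\,\CG_t]$ on $[t_k,\tau_{k+1}]$. This gives a nonzero bounded solution $(\xi,z,\nu)$, bounded in its first component, of the quadratic BSDE system
$$\dd\xi=-\tfrac12\big(z^2+B\nu^2\big)\dt+z\dw+B\nu\dw^0,\qquad \xi(T)=0.$$
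Thus uniqueness for this system fails even with zero terminal value.
\end{remark}

\section{The case of positive effective risk tolerances}\label{sec:positive}

Throughout this section, $\kappa_j>0$ for all $j\in I$. By Theorem \ref{thm:unique}, new equilibria then require a market that is not regular. We show that one interest rate decision is enough. For $t_0\in(0,T)$, $r_0>0$ and $\rho_0\in\BR$, consider the market
\begin{equation}\label{eq:digital}
r(t)=r_0\,1_{\{t>t_0\}}1_{\{W(t_0)>0\}},\qquad \rho(t)=\rho_0\,1_{\{t>t_0\}},\qquad \sigma=1.
\end{equation}
Agents with different $C_j$ give very different weights $\BQ_j^*$ to the two outcomes of the decision. This yields an operation that combines the coordinates of one group of agents from one vector with those of the other group from another vector. Sunspots transfer deviations between the two groups, as the next lemma shows.

\begin{lemma}\label{lem:transfer}
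For $x\in\BR^I\setminus\{0\}$ and $j\in I$, the function $q\mapsto(x\otimes_q0)_j$ does not vanish identically on $[0,1]$.
\end{lemma}

\begin{proof}
Let $y=e^{Ax}-\one$, which is a nonzero vector of $\BR^I$. The derivative of the function is $\sum_lB_{jl}y_l/(1+qy_l)$. Fix a nonzero value taken by the coordinates of $y$, and let $J\subset I$ be the set of coordinates with that value. If the derivative vanishes identically, its residue at the corresponding pole is zero. This residue is
$$\sum_{l\in J}B_{jl}=\delta_j1_{\{j\in J\}}+\frac{a_j\lambda}{n}\sum_{l\in J}\delta_l.$$
It is nonzero if $j\notin J$, and it is positive if $j\in J$ and $a_j>0$. If $j\in J$ and $a_j<0$, it is at least $\kappa_j>0$. So the derivative does not vanish identically.
\end{proof}

\begin{theorem}[Sunspot equilibria caused by a stochastic interest rate]\label{thm:digital}
Suppose that $\kappa_j>0$ for all $j\in I$, and that the numbers $C_j$, $j\in I$, are not all equal. There is $\Theta_0$, depending only on the preferences, with the following property. If $r_0(T-t_0)\geq\Theta_0$, then the market \eqref{eq:digital} has a sunspot extension in which there is a continuum of Nash equilibria with BMO strategies and distinct payoff vectors.
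\end{theorem}

\begin{proof}
Choose a number $\gamma_0$, different from all $C_j$, such that $I_-=\{j\in I:C_j<\gamma_0\}$ and $I_+=I\setminus I_-$ are nonempty. Let $\Pi_\pm$ be the coordinate projections onto $\BR^{I_\pm}$.

\emph{Step 1: a limiting map.} Let $S$ be the unit sphere of $\BR^{I_-}$. By Lemma \ref{lem:transfer} and compactness,
$$\varepsilon_1=\min_{y\in S}\max_{q\in[0,1]}|\Pi_+(y\otimes_q0)|>0.$$
Put $c_1=\max\{|y\otimes_q0|:y\in S,\ q\in[0,1]\}$ and
$$K=\{x\in\BR^I:\ |x|\leq c_1+1,\ |\Pi_+x|\geq\varepsilon_1/2\}.$$
This set is compact, nonempty and does not contain $0$. For the same reasons as before,
$$\varepsilon_2=\min_{x\in K}\max_{q\in[0,1]}\big|\Pi_-\big((\Pi_+x)\otimes_q0\big)\big|>0.$$
Fix an integer $m\geq1+1/\varepsilon_2$, and define
$$G_\infty(x,q',q)=y\otimes_q0,\qquad\text{where } y=(m-1)\,\Pi_-\big((\Pi_+x)\otimes_{q'}0\big).$$
Let $x\in K$. We have $y=0$ for $q'=0$, and $|y|\geq1$ for some $q'$. So we can choose $q'$ with $y\in S$, and then $q$ such that
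\begin{equation}\label{eq:margin}
|G_\infty(x,q',q)|\leq c_1,\qquad |\Pi_+G_\infty(x,q',q)|\geq\varepsilon_1.
\end{equation}

\emph{Step 2: a random walk in the market.} Write $\Theta=r_0(T-t_0)$ and $F=\{W(t_0)>0\}$. On $\CF_{t_0}$, the density of $\BQ_j^*$ is proportional to $\exp\{(C_j-1)\Theta1_F\}$. For $t<t_0$, let
$$\mathcal O(t)=\log\frac{\BP(F\,|\,\CF_t)}{1-\BP(F\,|\,\CF_t)}.$$
This process is continuous, tends to $+\infty$ or $-\infty$ as $t\uparrow t_0$, and hits any given level with positive probability. With $\psi(y)=e^y/(1+e^y)$, Bayes' rule gives
\begin{equation}\label{eq:posterior}
\BQ_j^*(F\,|\,\CF_t)=\psi\big(\mathcal O(t)+(C_j-1)\Theta\big).
\end{equation}
For a mesh $d>0$, we say that the market is at \emph{level} $i\in\{0,\dots,m+1\}$ when $\mathcal O=(1-\gamma_0)\Theta+id$. Let $\tau_1$ be the first time at level $m$. If there is no such time, put $\tau_k=t_0$ for all $k\geq1$. If the market is at a level $i\in\{1,\dots,m\}$ at time $\tau_k$, $k\geq1$, let $\tau_{k+1}<t_0$ be the next time at level $i-1$ or $i+1$. At the levels $0$ and $m+1$, put $\tau_{k+1}=\tau_k$.

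Apply optional stopping to the martingale \eqref{eq:posterior}. Given $\CF_{\tau_k}$, the $\BQ_j^*$-probability of a step from $i$ to $i+1$ is
$$q_j(i)=\frac{\psi(y)-\psi(y-d)}{\psi(y+d)-\psi(y-d)}\in(0,1),\qquad y=(C_j-\gamma_0)\Theta+id.$$
The same formula, with $1$ in place of $C_j$, holds under $\BP$. As $\Theta\to\infty$, $q_j(i)$ tends to $1/(1+e^d)$ for $j\in I_-$, and to $e^d/(1+e^d)$ for $j\in I_+$. Define an operation on $\BR^I$ by
$$(x\boxplus_iy)_j=\log\big((1-q_j(i))e^{x_j}+q_j(i)e^{y_j}\big).$$
If we let first $\Theta$ and then $d$ tend to infinity, then, uniformly on bounded sets,
\begin{equation}\label{eq:splice}
x\boxplus_iy\longrightarrow\Pi_-x+\Pi_+y.
\end{equation}

\emph{Step 3: self-generation.} For $x\in K$ and $q',q\in[0,1]$, define
\begin{align*}
&w^m=x,\qquad w^i=0\boxplus_iw^{i+1}\quad(2\leq i\leq m-1),\\
&y^0=0,\qquad y^i=\big(y^{i-1}\boxplus_iw^{i+1}\big)\otimes_{q'}\big(y^{i-1}\boxplus_i0\big)\quad(1\leq i\leq m-1),\\
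&G(x,q',q)=\big(y^{m-1}\boxplus_m0\big)\otimes_q0.
\end{align*}
In the limit \eqref{eq:splice}, we have $\Pi_+w^i=\Pi_+x$ for all $i$. The operation $\otimes_{q'}$ commutes with translations, so in the limit
$$y^i=\Pi_-y^{i-1}+\big((\Pi_+x)\otimes_{q'}0\big).$$
Therefore $G$ converges to $G_\infty$, uniformly on $K\times[0,1]^2$. Choose $d$, and then $\Theta_0$, so that $|G-G_\infty|\leq\min\{1,\varepsilon_1/2\}$ whenever $\Theta\geq\Theta_0$. By \eqref{eq:margin}, Lemma \ref{lem:chain} applies to $G$ and $K$. It gives an infinite tree with root $x^0\in K$.

\emph{Step 4: the scheme.} Assign the level $m$ to the root. Give the children of a node $\otimes$ the level of that node, and give the two children of a node $\boxplus_i$ the levels $i-1$ and $i+1$. By the formulas in Step 3, every node $\boxplus_i$ has level $i$, and every root of a copy of $G$ has level $m$. All nodes at the levels $0$ and $m+1$ are leaves. Each child of a node $\otimes$ is a node $\boxplus$ or a leaf.

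Let the signals $\omega_k$ be uniform on $[0,1]$. Define $\eta\in\BR^I$ by
$$e^{\eta_j}=1+\BQ_j^*(\tau_1<t_0)\big(e^{x^0_j}-1\big).$$
Then $\eta\neq0$. For $q_*\in(0,1]$, put $\xi^0=\eta\otimes_{q_*}0$ and $\eta^0=\eta1_{\{\omega_0\leq q_*\}}$. If $\omega_0\leq q_*$ and $\tau_1<t_0$, round $1$ starts at the root, so that $\xi^1=x^0$. Otherwise, put $\xi^1=0$ and $N=1$.

In round $k\geq1$, first use $\omega_k$ to descend from the current node if it is a node $\otimes$. The value of the node now occupied is $\eta^k$. If this node is $\boxplus_i$, move to its first or second child according as the market steps down or up at time $\tau_{k+1}$. The value of the node then occupied is $\xi^{k+1}$. Let $N$ be the first round that starts at a leaf. Until a leaf is reached, the current node has the level of the market. Hence \eqref{eq:scheme} holds.

Under each of $\BP,\BQ_1^*,\dots,\BQ_n^*$, the walk reaches the level $0$ or $m+1$ within $m$ steps with a conditional probability that is bounded away from zero. This gives \eqref{eq:stop}. Theorem \ref{thm:scheme} now yields an equilibrium for each $q_*$, always in the same filtration. Since $A\eta\neq0$, the vectors $A\xi^0=A\eta\oplus_{q_*}0$ are distinct for distinct $q_*$. By \eqref{eq:payoff}, so are the payoff vectors.
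\end{proof}

\begin{remark}
Take two agents with relative risk aversions $2$ and $3$ and small positive competition weights. Both are followers, and $C_1\neq C_2$. Their equilibrium is unique in every regular market, for every horizon and all sunspots. Yet for any $r_0>0$ and any $t_0$, it is not unique in a sunspot extension of \eqref{eq:digital} once $T$ is large.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

We have determined when signals unrelated to prices create new equilibria in the single stock CRRA game. In regular markets, this happens exactly when some effective risk tolerance is negative. Now let the market range over all those with bounded coefficients, and assume $\kappa_j\neq0$ for all $j\in I$. Then the equilibrium is unique for all markets, horizons and sunspots exactly when the interacting agents have positive $\kappa_j$ and a common $C_j$.

Some questions remain open. We have not classified the case in which the market is not regular, $\min_{j\in I}\kappa_j=0$, and the $C_j$, $j\in I$, differ. The signals in Theorem \ref{thm:digital} are announced at stopping times, and we do not know whether a Brownian signal suffices in the market \eqref{eq:digital}. The threshold $\Theta_0$ comes from compactness and is not explicit. Finally, all our equilibria are open-loop, and we make no claim about closed-loop equilibria.

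\appendix

\section{Regular markets and common fair bets}

\renewcommand*{\thetheorem}{A.\arabic{theorem}}

\begin{lemma}\label{lem:regular}
Let $r(t)=r(t,W)$ and $\rho(t)=\rho(t,W)$ be bounded measurable functionals of the path. Suppose that
$$|r(t,w)-r(t,w')|+|\rho(t,w)-\rho(t,w')|\leq\varpi\Big(\sup_{s\leq t}|w(s)-w'(s)|\Big)$$
for all $t,w,w'$, where $\varpi$ is bounded and nondecreasing with $\varpi(0+)=0$. Then the market is regular.
\end{lemma}

\begin{proof}
Fix $\gamma$, and let $W^{t,w}=w(\cdot\wedge t)+W(\cdot\vee t)-W(t)$. We have $Y^{[\gamma]}(t)=y(t,W)$, where
$$y(t,w)=\log\BE\exp\Big\{(\gamma-1)\Big(\int_t^T\Big(r+\frac{\rho^2}2\Big)(s,W^{t,w})\ds+\int_t^T\rho(s,W^{t,w})\dw(s)\Big)\Big\}.$$
The exponents have uniformly bounded exponential moments of every order. If $w$ and $w'$ are within $\varepsilon$ of each other on $[0,t]$, their exponents differ by at most $c\varpi(\varepsilon)$ in $L^2$. The Cauchy--Schwarz inequality then gives $|y(t,w)-y(t,w')|\leq c\varpi(\varepsilon)$.

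For $s\leq t\leq s+h$, put
$$\Xi=(1-\gamma)\log\frac{H(t)}{H(s)}+y(t,W)-y(t,W(\cdot\wedge s)).$$
The ratio $D^{[\gamma]}(t)/D^{[\gamma]}(s)$ is an $\CF_s$-measurable multiple of $e^\Xi$, so it equals $e^\Xi/\BE[e^\Xi\,|\,\CF_s]$. Moreover,
$$|\Xi|\leq c\Big(h+\Big|\int_s^t\rho\dw\Big|+\varpi\Big(\sup_{s\leq s'\leq t}|W(s')-W(s)|\Big)\Big).$$
Since $\rho$ and $\varpi$ are bounded, $\BE[e^{\nu|\Xi|}\,|\,\CF_s]\to1$ uniformly as $h\downarrow0$, for every $\nu>0$. Regularity follows because $|\log\BE[e^\Xi\,|\,\CF_s]|\leq\log\BE[e^{|\Xi|}\,|\,\CF_s]$.
\end{proof}

The next lemma follows from the conditional Lyapunov theorem of Dynkin and Evstigneev \cite{DE}. We give a direct proof by the extreme point method of Lindenstrauss \cite{Lindenstrauss}.

\begin{lemma}\label{lem:bet}
Let $0\leq s<t\leq T$, and put $\BQ_0^*=\BP$. There is an $\CF_t$-measurable random variable that is uniform on $[0,1]$ and independent of $\CF_s$ under each of $\BQ_0^*,\dots,\BQ_n^*$.
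\end{lemma}

\begin{proof}
Put $d_0=1$ and $d_j=D_j^*(t)/D_j^*(s)$. The set
$$\mathcal K=\Big\{g\in L^\infty(\CF_t):\ 0\leq g\leq1,\ \BE[gd_j\,|\,\CF_s]=\tfrac12\text{ for }0\leq j\leq n\Big\}$$
is nonempty, convex and weak$^*$ compact. So it has an extreme point $g$. Suppose that $F=\{\varepsilon\leq g\leq1-\varepsilon\}$ has positive probability for some $\varepsilon>0$. Let $\chi$ be a function of $W(t)-W(s)$ that is uniform on $[0,1]$ under $\BP$. Choose an $\CF_s$-measurable unit vector $(e_0,\dots,e_{n+1})$ solving the $n+1$ linear equations
$$\sum_{i=0}^{n+1}e_i\,\BE[1_F\chi^id_j\,|\,\CF_s]=0,\qquad 0\leq j\leq n.$$
Put $f=1_F\sum_ie_i\chi^i$. A nonzero polynomial has finitely many roots, and $\chi$ is independent of $\CF_s$. Hence $f\neq0$ a.s.\ on $F$. But $g\pm\varepsilon f/(n+2)$ both belong to $\mathcal K$, a contradiction. So $g$ is the indicator of an event whose conditional probability given $\CF_s$ is $\frac12$ under every $\BQ_j^*$.

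Apply this to an infinite sequence of consecutive subintervals of $[s,t]$. The resulting indicators are independent fair coins, independent of $\CF_s$, under every $\BQ_j^*$. Take them as the binary digits of the required variable.
\end{proof}

\end{document}
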